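\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{PD Control Attains the Maximum Capability of Feedback for Growth-Bounded Second Order Stochastic Systems with Three or More Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies how much control-dependent noise the proportional-derivative (PD) control can tolerate in a second order uncertain stochastic system with $n$ inputs. When the drift and the diffusion are described by growth bounds and $n\ge3$, we give an explicit inequality that is necessary and sufficient for global mean square stabilizability by PD control, and we find all the stabilizing gains. If the inequality fails, one plant of the class cannot be stabilized by any causal, locally square integrable control, even if the plant is known. The inequality is sufficient for every $n$, and for $n=2$ it is necessary for PD control except possibly at the critical value. For the smaller class of plants with bounded partial derivatives, we improve both halves of a theorem of Zhao and Zhang in every dimension. The critical noise intensity of that class is located within a factor $\sqrt{3/2}$, whereas the earlier bounds can differ by an arbitrarily large factor, and their quartic necessary condition is shown not to be sufficient. The exact critical value of the smaller class is not determined.
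\end{abstract}

\section{Introduction}
How much uncertainty can be overcome by feedback is a basic question of control theory \cite{xie2000}. In industry, feedback usually means the proportional-integral-derivative (PID) control or one of its special cases \cite{astrom}. It is therefore natural to ask how much uncertainty these simple laws can overcome, and whether a more elaborate law could overcome more.

A rigorous theory of PID control for nonlinear uncertain systems has been built over the last decade. Stabilizing gain sets were constructed for second order affine systems in \cite{zhao2017} and for non-affine multi-input multi-output (MIMO) systems in \cite{zhao2022}. For deterministic plants, exact gain regions have recently been obtained in the MIMO case \cite{zhao2026} and in the scalar case \cite{zzg2026}. Stochastic plants are treated in \cite{zhang2023,qu2025}. There the diffusion does not depend on the input, and suitably large gains cope with uncertainty of any size.

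The situation changes when the input enters the diffusion, because a larger gain then injects more noise. For linear systems with known coefficients, this problem goes back at least to \cite{willems}. For nonlinear uncertain systems, the closest work to ours is that of Zhao and Zhang \cite{ZZ}. Let $M$ bound the derivative of the diffusion with respect to the input. They found constants $M_1^*<M_2^*$ such that PD control succeeds if $M<M_1^*$ and fails if $M\ge M_2^*$. They showed that $M_2^*$ is exact for scalar linear plants, and asked whether the nonlinear class is stabilizable for $M_1^*\le M<M_2^*$. We know of no later improvement of either constant. Our contributions are the following.

1) Under the assumptions of \cite{ZZ}, and in every dimension $n$, we replace $M_1^*$ and $M_2^*$ by explicit constants $M_3^*$ and $M_4^*$ with
\[
M_1^*<\sqrt{2/3}\,M_2^*<M_3^*\le M_4^*<M_2^*.
\]
The ratio $M_3^*/M_1^*$ is unbounded. The question of \cite{ZZ} thus has a positive answer on $[M_1^*,M_3^*)$ and a negative answer on $[M_4^*,M_2^*)$.

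2) If the derivative bounds are relaxed to the growth bounds that they imply, and $n\ge3$, then $M<M_3^*$ is necessary and sufficient. For $M\ge M_3^*$, a single plant defeats every admissible control. On this class, no nonlinear, dynamic or adaptive feedback tolerates more noise than the PD control.

3) For the growth-bounded class we determine the whole set of stabilizing PD parameters when $n\ge3$, and we determine it up to a borderline case when $n=2$.

Several ingredients are borrowed. Quadratic Lyapunov functions whose velocity gradient is parallel to the control are used in \cite{zhao2022,ZZ}. Matching such a certificate with test plants through a frequency inequality is the approach of \cite{zhao2026} to deterministic PID control. Perturbations of the form ``norm times unit vector'' appear in the theory of stochastic stability radii \cite{HP}, and noise orthogonal to the state is a known device for destabilization \cite{mao}. The main new tools are the two comparison functions (\ref{J}) and (\ref{Psi}), which work against all controls at once.

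Section II formulates the problem, Section III states the results, and Section IV proves them. Section V concludes. Two lemmas are proved in the Appendix.

\section{Mathematical Formulation}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\times$ for the cross product in $\R^3$. For $a\in\R$, let $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. We put $\R_+=(0,\infty)$. For a square matrix, $P\ge I_n$ means that $v\T Pv\ge\|v\|^2$ for all $v$. The It\^o generator is denoted by $\mathcal L$.

Let $B_t$ be a scalar standard Brownian motion on a filtered probability space. A control $u(\cdot)$ is \emph{admissible} if it is progressively measurable and $\E\int_0^T\|u(t)\|^2\dd t<\infty$ for every $T>0$.

We will use Finsler's lemma \cite{finsler}: if $Q$ and $R$ are real quadratic forms, and $Q(\zeta)<0$ whenever $\zeta\ne0$ and $R(\zeta)=0$, then $Q+qR$ is negative definite for some $q\in\R$.

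\subsection{The Control System}
The plant is
\begin{equation}\label{sys}
\dd x_1=x_2\,\dd t,\qquad \dd x_2=f(x_1,x_2,u)\,\dd t+g(x_1,x_2,u)\,\dd B_t,
\end{equation}
with $x_1,x_2,u\in\R^n$ and $x=(x_1,x_2)$. Given a setpoint $y^*\in\R^n$, the PD control is
\begin{equation}\label{pd}
u=k_pe+k_d\dot e,\qquad e=y^*-x_1,\qquad (k_p,k_d)\in\R^2.
\end{equation}
The goal is that, from every initial state, the solution exists on $[0,\infty)$ and
\begin{equation}\label{goal}
\lim_{t\to\infty}\E\big[\|e(t)\|^2+\|\dot e(t)\|^2\big]=0.
\end{equation}
Throughout, $L_1,L_2,N_1,N_2>0$ are fixed and $M\ge0$. The first two assumptions are those of \cite{ZZ}.

\begin{Assumption}
$f(y^*,0,0)=g(y^*,0,0)=0$.
\end{Assumption}
\begin{Assumption}
The functions $f$ and $g$ are $C^1$ and satisfy, everywhere and for $i=1,2$,
\[
\Big\|\frac{\partial f}{\partial x_i}\Big\|\le L_i,\qquad \frac{\partial f}{\partial u}\ge I_n,\qquad
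\Big\|\frac{\partial g}{\partial x_i}\Big\|\le N_i,\qquad \Big\|\frac{\partial g}{\partial u}\Big\|\le M.
\]
\end{Assumption}

Put $\ell_f=L_1\|x_1-y^*\|+L_2\|x_2\|$ and $\ell_g=N_1\|x_1-y^*\|+N_2\|x_2\|$. Integrating the derivatives along segments shows that Assumptions 1--2 imply the following growth bounds.

\begin{Assumption}
The functions $f$ and $g$, which may also depend on $t$, are locally Lipschitz and satisfy everywhere
\begin{equation}\label{growth}
u\T f\ge\|u\|^2-\ell_f\|u\|,\qquad \|g\|\le \ell_g+M\|u\|.
\end{equation}
\end{Assumption}

\begin{Definition}
A pair $(k_p,k_d)$ is \emph{stabilizing} under a set of assumptions if (\ref{goal}) holds for every plant satisfying them. System (\ref{sys}) is \emph{stabilizable by the PD control} if such a pair exists.
\end{Definition}

Both classes of plants grow with $M$. Our stabilizability conditions involve the five constants only through
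\begin{equation}\label{ab}
\alpha=L_1M^4+N_1M^3,\qquad \beta=L_2M^2+N_2M.
\end{equation}

\begin{Remark}\label{old}
We recall Theorem 1 and Remark 3 of \cite{ZZ}. Let $\bar k=(L_1+L_2)(k_p+k_d)$, $T_1=N_1+Mk_p$, $T_2=N_2+Mk_d$, and
\[
\Omega_0=\big\{(k_p,k_d)\in\R_+^2:\ k_p^2>\bar k+k_dT_1^2,\ \ k_d^2-k_p>\bar k+k_dT_2^2\big\}.
\]
Let $M_1^*=\sup\{M:\Omega_0\ne\emptyset\}$, and let $M_2^*$ be the positive root of $4\alpha+2\beta=1$. Under Assumptions 1--2, the system is stabilizable with gains in $\Omega_0$ if $M<M_1^*$, and it is not stabilizable by the PD control if $M\ge M_2^*$. Moreover, $M_1^*>0$, and $16\alpha+4\beta\le1$ at $M=M_1^*$.
\end{Remark}

\section{Main Results}
\subsection{Systems with Bounded Partial Derivatives}
We measure the uncertainty by
\begin{equation}\label{W}
W=\max_{0\le\varphi\le\pi/2}w(\varphi),\qquad w(\varphi)=2\sin\varphi\,\big(2\sqrt{\alpha\cos\varphi}+\beta\big).
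\end{equation}
As a function of $M$, $W$ is continuous and increases strictly from $0$ to $\infty$. Let $M_3^*$ be the root of $W=1$. By Lemma 1 in the Appendix, $M<M_3^*$ is equivalent to
\begin{equation}\label{closed}
2\beta<(2-\Delta)\sqrt{\frac{1+\Delta}{2}},\qquad\text{where }\ \Delta=\sqrt{1+4(4\alpha)^{2/3}}.
\end{equation}
Let $M_4^*$ be the positive root of
\begin{equation}\label{M4}
4\alpha+2\beta+\alpha^2\beta=1.
\end{equation}
For $(k_p,k_d)\in\R_+^2$, put $\lambda=k_p/k_d$ and
\begin{equation}\label{Phi}
\Phi(\varphi)=2\lambda\sin^2\varphi+2\Big(\frac{L_1}{\lambda}\cos\varphi+L_2\sin\varphi\Big)
+\Big(\frac{N_1}{\lambda}\cos\varphi+N_2\sin\varphi+Mk_d\Big)^2-2k_d.
\end{equation}
Our parameter set is
\[
\Omega_*=\Big\{(k_p,k_d)\in\R_+^2:\ \max_{0\le\varphi\le\pi/2}\Phi(\varphi)<0\Big\}.
\]

\begin{Theorem}
Let $n\ge1$, and consider (\ref{sys}) under Assumptions 1--2.

(i) If $M<M_3^*$, then $\Omega_*$ is nonempty, contains $\Omega_0$, and consists of stabilizing pairs.

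(ii) If $M\ge M_4^*$, there are a smooth plant in the class and an initial state such that
\[
\inf_{t\ge0}\E\big[\|e(t)\|^2+\|\dot e(t)\|^2\big]>0
\]
for every admissible control. In particular, (\ref{sys}) is not stabilizable by the PD control.

(iii) The constants satisfy
\begin{equation}\label{chain}
\frac{2}{\sqrt3}M_1^*\le\sqrt{\frac23}\,M_2^*<M_3^*\le M_4^*<M_2^*.
\end{equation}
Moreover, $M_3^*/M_1^*\to\infty$ as $L_1\to\infty$ with $L_2,N_1,N_2$ fixed.
\end{Theorem}

\begin{Remark}\label{gains}
One explicit pair belongs to $\Omega_*$ for all $M<M_3^*$, so the designer does not need the value of $M$. Evaluate $\alpha$ and $\Delta$ at $M=M_3^*$, and set
\begin{equation}\label{star}
\varphi_*=\arcsin\sqrt{\frac{2}{1+\Delta}},\qquad \lambda_*=\frac{(4\alpha)^{2/3}}{2(M_3^*)^2}.
\end{equation}
The pair is
\begin{equation}\label{kstar}
k_d^*=\frac{1}{(M_3^*)^2}-\frac{1}{M_3^*}\Big(\frac{N_1}{\lambda_*}\cos\varphi_*+N_2\sin\varphi_*\Big),\qquad k_p^*=\lambda_*k_d^*.
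\end{equation}
For example, if $L_1=L_2=N_1=N_2=1$, then $M_1^*<0.19$, $M_3^*\approx0.271$ and $M_2^*\approx0.316$.
\end{Remark}

\begin{Remark}
The difference $M_2^*-M_4^*$ is numerically small, but it is positive for all $L_1,L_2,N_1,N_2>0$. Hence the threshold $M_2^*$ of scalar linear plants is never the threshold of the nonlinear class, even for $n=1$. The latter threshold lies in $[M_3^*,M_4^*]$, and we do not determine it.
\end{Remark}

\subsection{Systems with Growth Bounds}
Under Assumption 3 the gap closes when $n\ge3$.

\begin{Theorem}
Consider (\ref{sys}) under Assumption 3.

(i) Let $n\ge1$, $M<M_3^*$ and $(k_p,k_d)\in\Omega_*$. There are $C,\eta>0$, independent of the plant and of the initial state, such that
\begin{equation}\label{exp}
\E\big[\|e(t)\|^2+\|\dot e(t)\|^2\big]\le C\exp(-\eta t)\big[\|e(0)\|^2+\|\dot e(0)\|^2\big],\qquad t\ge0.
\end{equation}

(ii) Let $n\ge3$ and $M\ge M_3^*$. There are a time-invariant plant in the class, an initial state and a constant $c_0>0$ such that, for every admissible control, almost surely
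\[
\|e(t)\|\,\|\dot e(t)\|\ge c_0\qquad\text{for all }t\ge0.
\]

Consequently, for $n\ge3$, system (\ref{sys}) is stabilizable by the PD control if and only if (\ref{closed}) holds.
\end{Theorem}

The set $\Omega_*$ is exact as well.

\begin{Theorem}
Consider (\ref{sys}) under Assumption 3.

(i) If $n\ge3$, a pair $(k_p,k_d)\in\R^2$ is stabilizing if and only if it belongs to $\Omega_*$.

(ii) If $n=2$, every stabilizing pair lies in $\R_+^2$ and satisfies $\max_{[0,\pi/2]}\Phi\le0$. In particular, there is none if $M>M_3^*$.
\end{Theorem}

\begin{Remark}
The control in Theorem 2(ii) may use the plant and the whole history of the noise. So, for $n\ge3$, if each plant of the class can be stabilized by an admissible control designed for it, then the single PD control (\ref{kstar}) stabilizes all of them. We also note that, when the noise terms are deleted and $\omega=\lambda\tan\varphi$, the inequality $\Phi<0$ is formally the frequency condition of \cite[Proposition 2]{zhao2026} with zero integral gain.
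\end{Remark}

\section{Proofs of the Main Results}
After a translation, we may assume that $y^*=0$. For positive gains we write $s=x_2+\lambda x_1$, so that (\ref{pd}) reads $u=-k_ds$.

\subsection{Proof of Theorem 1}
By Lemma 1, $\Omega_0\subset\Omega_*$, and $\Omega_*\ne\emptyset$ for $M<M_3^*$. Steps 1--2 prove (\ref{exp}) for every $(k_p,k_d)\in\Omega_*$, using only Assumption 3. This gives (i). Steps 3--5 prove (ii), and Step 6 proves (iii).

\emph{Step 1: (A quadratic inequality in three variables)}

For $\zeta\in\R^3$, let $R(\zeta)=\zeta_3^2-\zeta_1^2-\zeta_2^2$ and
\[
Q(\zeta)=2\lambda\zeta_2^2+2\zeta_3\Big(\frac{L_1}{\lambda}\zeta_1+L_2\zeta_2\Big)
+\Big(\frac{N_1}{\lambda}\zeta_1+N_2\zeta_2+Mk_d\zeta_3\Big)^2-2k_d\zeta_3^2.
\]
Then $Q(\cos\varphi,\sin\varphi,1)=\Phi(\varphi)<0$ on $[0,\pi/2]$. The cross terms of $Q$ have nonnegative coefficients, so $Q(\zeta)\le Q(|\zeta_1|,|\zeta_2|,|\zeta_3|)$. Hence $Q(\zeta)<0$ whenever $\zeta\ne0$ and $R(\zeta)=0$. By Finsler's lemma, there are $q\in\R$ and $\varepsilon_0>0$ such that
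\begin{equation}\label{fin}
Q(\zeta)+qR(\zeta)\le-\varepsilon_0\|\zeta\|^2,\qquad \zeta\in\R^3.
\end{equation}
Taking $\zeta=(0,1,0)$ gives $q>2\lambda$.

\emph{Step 2: (Lyapunov analysis)}

Since $q>\lambda$, the function $V=\|s\|^2+\lambda(q-\lambda)\|x_1\|^2$ is a positive definite quadratic form in $x$. Along the closed-loop system,
\[
\mathcal LV=2\lambda\|x_2\|^2+2q\lambda\,x_1\T x_2+2s\T f+\|g\|^2.
\]
With $u=-k_ds$, the bounds (\ref{growth}) become
\[
s\T f\le-k_d\|s\|^2+\ell_f\|s\|,\qquad \|g\|\le\ell_g+Mk_d\|s\|.
\]
Take $\zeta=(\lambda\|x_1\|,\|x_2\|,\|s\|)$. Then $R(\zeta)=2\lambda x_1\T x_2$, and (\ref{fin}) yields
\[
\mathcal LV\le Q(\zeta)+qR(\zeta)\le-\eta V
\]
for some $\eta>0$ independent of the plant. Apply It\^o's formula to $\exp(\eta t)V$, stopped on leaving a ball, and let the radius tend to infinity. This shows that the solution does not explode and, by Fatou's lemma, that $\E V(x(t))\le\exp(-\eta t)V(x(0))$. Thus (\ref{exp}) holds.

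\emph{Step 3: (A smooth test plant)}

For (ii), it suffices to take $M=M_4^*$. It also suffices to take $n=1$, since the plant below can be used in each coordinate. The change of variables
\[
t'=t/M^2,\quad x_1'=x_1,\quad x_2'=M^2x_2,\quad u'=M^4u,\quad B'_{t'}=B_t/M
\]
replaces the five constants by $(L_1M^4,L_2M^2,N_1M^3,N_2M,1)$ and preserves $\alpha$ and $\beta$. So we may assume that $M=1$. Put $\delta=\alpha^2\beta$. By (\ref{M4}),
\begin{equation}\label{delta}
4\alpha+2\beta=1-\delta,\qquad 0<\alpha<1/4.
\end{equation}
Let $\psi(v)=\sqrt{1+v^2}-1$ and
\[
f=L_1x_1+L_2\psi(x_2)+u,\qquad g=N_1x_1+N_2\psi(x_2)-u.
\]
Assumptions 1--2 hold. Write $\xi=x_1-\beta/\alpha$ and $v=x_2$. Since $\psi(v)\ge|v|-1$, we have
\begin{equation}\label{drift}
f=\alpha x_1+\beta\psi(v)-g\ge\alpha\xi+\beta|v|-g.
\end{equation}

\emph{Step 4: (Construction of a comparison function)}

Let $\sigma=v+2\alpha\xi$ and
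\begin{equation}\label{J}
J(\xi,v)=\max_{\alpha\le r\le1+2\alpha}\frac{\big[(r\sigma+2\delta\xi)^+\big]^2}{r^2+2\delta}.
\end{equation}
This function is nondecreasing in $\xi$ and in $v$. The derivative of $(r\sigma+2\delta\xi)/\sqrt{r^2+2\delta}$ in $r$ has the sign of $\sigma-r\xi$. Hence, apart from two rays, the set $\{J>0\}$ splits into three sectors:
\begin{itemize}
\item[(a)] $\xi>0$ and $\alpha\xi<\sigma<(1+2\alpha)\xi$, where the maximizer is $r=\sigma/\xi$ and $J=\sigma^2+2\delta\xi^2$;
\item[(b)] $\xi>0$ and $\sigma<\alpha\xi$, where the maximizer is $r=\alpha$;
\item[(c)] $\sigma>(1+2\alpha)\xi^+$, where the maximizer is $r=1+2\alpha$.
\end{itemize}
On each of the two rays, both adjacent expressions have gradient $(2\sigma,4\delta\xi)$ in the variables $(\sigma,\xi)$. The gradient vanishes on the boundary of $\{J>0\}$. So $J$ is piecewise quadratic and $C^1$, with a Lipschitz gradient.

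From now on, derivatives are taken in the variables $(\xi,v)$. We claim that, off finitely many rays and for all $\gamma\in\R$,
\begin{equation}\label{sub}
vJ_\xi+(\alpha\xi+\beta|v|-\gamma)J_v+\tfrac12\gamma^2J_{vv}\ge0.
\end{equation}
This is trivial in the interior of $\{J=0\}$. In the three sectors $J_{vv}>0$, and the minimum of the left side over $\gamma$ is
\[
H=vJ_\xi+(\alpha\xi+\beta|v|)J_v-\frac{J_v^2}{2J_{vv}}.
\]
In sector (a), (\ref{delta}) gives $H=\sigma(4\beta v^--\delta v)+4\delta\xi v$. If $v\ge0$, then $H=\delta v(4\xi-\sigma)\ge0$. If $v<0$, then $H\ge4|v|(\beta\sigma-\delta\xi)\ge0$, because $\beta\sigma>\alpha\beta\xi>\delta\xi$.

In sectors (b) and (c), put $\theta=2\delta/r$. Then $\sigma+\theta\xi>0$, and $J$ is a positive constant times $(\sigma+\theta\xi)^2$. By (\ref{delta}), $H$ is the same constant times $(\sigma+\theta\xi)H_0$, where
\[
H_0=(2\theta-\delta)v+4\beta v^--\theta\xi.
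\]
In sector (b), $\theta=2\alpha\beta$ and $v<-\alpha\xi<0$, so $H_0\ge|v|(4\beta-4\alpha\beta-2\beta)\ge0$. In sector (c), $\theta>\delta$ and $v>\xi^+$, so $H_0\ge(\theta-\delta)v\ge0$. This proves (\ref{sub}).

\emph{Step 5: (No admissible control stabilizes the test plant)}

Let $J^\varepsilon$ be the convolution of $J$ with a nonnegative mollifier of radius $\varepsilon\le1$. Convolve (\ref{sub}) with the mollifier for fixed $\gamma$. The coefficients $v$ and $\alpha\xi+\beta|v|$ are Lipschitz, and so is $\nabla J$. Therefore, at every point,
\[
vJ^\varepsilon_\xi+(\alpha\xi+\beta|v|-\gamma)J^\varepsilon_v+\tfrac12\gamma^2J^\varepsilon_{vv}\ge-C_1\varepsilon(1+|\xi|+|v|),
\]
with $C_1$ independent of $\gamma$ and $\varepsilon$. Take $\gamma=g$, and use (\ref{drift}) and $J_v^\varepsilon\ge0$. For every value of $u$ we obtain
\[
\mathcal LJ^\varepsilon\ge-C_1\varepsilon(1+|\xi|+|v|).
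\]
For an admissible control, $\E\sup_{t\le T}\|x(t)\|^2$ and $\E\int_0^Tg^2\dd t$ are finite. By the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities, $\int J_v^\varepsilon g\,\dd B$ is a martingale. Applying It\^o's formula and letting $\varepsilon\to0$, we get
\[
\E J(\xi(t),v(t))\ge J(\xi(0),v(0)).
\]
The right side is positive for $x(0)=(\beta/\alpha,1)$. Since $\xi\le x_1$, we have $J(\xi,v)\le J(x_1,x_2)\le C_2\|x\|^2$. This proves the lower bound in (ii). Every PD control is admissible for this globally Lipschitz plant, so none is stabilizing.

\emph{Step 6: (Comparison of the constants)}

The inequality $M_4^*<M_2^*$ follows from (\ref{M4}), and $M_3^*\le M_4^*$ follows from (i) and (ii). Let $a\in(0,1)$ be the value of $4\alpha$ at $M_2^*$. At $M=\kappa M_2^*$ with $0<\kappa<1$, we have
\begin{equation}\label{scale}
\kappa^4a\le4\alpha\le\kappa^3a,\qquad \kappa^2(1-a)\le2\beta\le\kappa(1-a).
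\end{equation}
For $\kappa=1/\sqrt2$, this gives $16\alpha+4\beta\ge1$. By Remark \ref{old}, $M_1^*\le M_2^*/\sqrt2$, which is the first inequality in (\ref{chain}).

Next take $\kappa=\sqrt{2/3}$ and write $c=\cos\varphi$. By (\ref{scale}),
\[
w(\varphi)\le\kappa\sin\varphi\,\big(2\sqrt{a\kappa c}+1-a\big)\le\kappa\sin\varphi\,(1+\kappa c).
\]
Since $(1+\kappa c)^2\le\frac75+\frac72\kappa^2c^2=\frac73\big(\frac35+c^2\big)$, we obtain
\[
w(\varphi)^2\le\frac{14}{9}(1-c^2)\Big(\frac35+c^2\Big)\le\frac{14}{9}\cdot\frac{16}{25}=\frac{224}{225}.
\]
So $W<1$, which is the second inequality in (\ref{chain}).

Finally, a pair in $\Omega_0$ satisfies $k_d^2>L_1k_d$ and $k_d^2>M^2k_d^3$. Hence $M_1^*\le L_1^{-1/2}$. On the other hand, the equation $4\alpha+2\beta=1$ gives $(4L_1)^{1/4}M_2^*\to1$ as $L_1\to\infty$. By (\ref{chain}), $M_3^*/M_1^*\to\infty$. \hfill$\square$

\subsection{Proof of Theorem 2}
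Part (i) was proved in Steps 1--2 above. For (ii), it suffices to take $M=M_3^*$. It also suffices to take $n=3$: in higher dimension, use the plant below in the first three coordinates, and put $f_j=u_j$ and $g_j=0$ for $j>3$. This preserves (\ref{growth}).

\emph{Step 1: (The extremal plant)}

Let $c=\cos\varphi_*$ and $d=\sin\varphi_*$. By Lemma 1(i),
\begin{equation}\label{crit}
2\sqrt{\alpha c}+\beta=\frac1{2d}.
\end{equation}
Put $Y=\|x_1\times x_2\|$. Where $Y>0$, define the unit vectors
\[
\nu=\frac{x_1\times x_2}{Y},\qquad h=\frac{c\,x_1+d\,\nu\times x_1}{\|x_1\|}.
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The plant is
\[
f=u+\chi(Y)\,\ell_f\,h,\qquad g=\chi(Y)\big(\ell_g+M\|u\|\big)\nu,
\]
where the terms containing $\chi$ are zero for $Y\le1/2$. It satisfies Assumption 3. Define
\begin{equation}\label{Psi}
\Psi=c\,x_1\T x_2+d\,\|x_1\times x_2\|.
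\end{equation}
Since $(x_1\T x_2)^2+Y^2=\|x_1\|^2\|x_2\|^2$, we have $\Psi\le\|x_1\|\|x_2\|$. Choose $x_1(0)$ and $x_2(0)$ orthogonal and so large that $Y(0)\ge2$ and $MN_2\Psi(0)\ge1$. Fix an admissible control, and let $\tau=\inf\{t:Y(t)=1\}$.

\emph{Step 2: ($\Psi$ is nondecreasing before $\tau$)}

We have $\dd(x_1\times x_2)=x_1\times f\,\dd t+x_1\times g\,\dd B_t$. Because $g$ is parallel to $\nu$,
\[
x_1\T g=0,\qquad \nu\T(x_1\times g)=0,\qquad \|x_1\times g\|=\|x_1\|\|g\|.
\]
Thus the stochastic integrals vanish in It\^o's formula for $x_1\T x_2$ and for $Y^2$. On $[0,\tau)$, the paths of $x_1\T x_2$ and $Y$ are locally absolutely continuous, and almost everywhere
\begin{equation}\label{Ydot}
\frac{\dd}{\dd t}\,x_1\T x_2=\|x_2\|^2+x_1\T f,\qquad
\dot Y=(\nu\times x_1)\T f+\frac{\|x_1\|^2\|g\|^2}{2Y}.
\end{equation}
Using $Y\le\|x_1\|\|x_2\|$, we get
\[
\dot\Psi\ge c\|x_2\|^2+\|x_1\|\Big(h\T f+\frac{d\,\|g\|^2}{2\|x_2\|}\Big).
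\]
On $[0,\tau)$ we have $\|u\|=(\|g\|-\ell_g)/M$. By (\ref{ab}),
\[
h\T f\ge\ell_f-\|u\|=\frac{\alpha}{M^4}\|x_1\|+\frac{\beta}{M^2}\|x_2\|-\frac{\|g\|}{M}.
\]
Completing the square gives
\[
\frac{d\,\|g\|^2}{2\|x_2\|}-\frac{\|g\|}{M}\ge-\frac{\|x_2\|}{2dM^2}.
\]
Combining these three inequalities with (\ref{crit}), we obtain
\[
\dot\Psi\ge c\|x_2\|^2+\frac{\alpha}{M^4}\|x_1\|^2-\frac{2\sqrt{\alpha c}}{M^2}\|x_1\|\|x_2\|
=\Big(\sqrt c\,\|x_2\|-\frac{\sqrt\alpha}{M^2}\|x_1\|\Big)^2\ge0.
\]
Therefore
\begin{equation}\label{prod}
\|x_1(t)\|\|x_2(t)\|\ge\Psi(0),\qquad 0\le t<\tau.
\end{equation}

\emph{Step 3: ($\tau$ is infinite)}

On $[0,\tau)$, we have $(\nu\times x_1)\T h=d\|x_1\|\ge0$, and hence $(\nu\times x_1)\T f\ge-\|x_1\|\|u\|$. By (\ref{prod}) and the choice of the initial state,
\[
\|x_1\|\|g\|^2\ge4M\ell_g\|x_1\|\|u\|\ge4MN_2\|x_1\|\|x_2\|\|u\|\ge4\|u\|.
\]
So (\ref{Ydot}) gives $\dot Y\ge\|x_1\|\|u\|(2/Y-1)$, which is nonnegative when $Y\le2$. Since $Y(0)\ge2$, it follows that $Y\ge2$ on $[0,\tau)$. By continuity, $\tau=\infty$ almost surely. Now (\ref{prod}) proves (ii) with $c_0=\Psi(0)$.

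The plant has linear growth, so every PD control is admissible for it. The last assertion of the theorem follows from (i), (ii) and Lemma 1. \hfill$\square$

\subsection{Proof of Theorem 3}
\emph{Sufficiency} was shown in Steps 1--2 of the proof of Theorem 1.

\emph{Necessity:} The plant $f=u$, $g=0$ shows that stabilizing gains are positive. Fix positive gains, and let $\varphi$ maximize $\Phi$ on $[0,\pi/2]$. Since $\Phi'(0)>0>\Phi'(\pi/2)$, we have $0<\varphi<\pi/2$. Put
\[
\omega=\lambda\tan\varphi,\qquad \rho=\frac{\lambda}{\cos\varphi}=\sqrt{\lambda^2+\omega^2},\qquad \gamma=N_1+N_2\omega+Mk_d\rho.
\]
Then
\begin{equation}\label{freq}
\tfrac12\rho^2\Phi(\varphi)=\lambda\omega^2+\tfrac12\gamma^2+(L_1+L_2\omega)\rho-k_d\rho^2.
\end{equation}
In each case below we exhibit an equation
\begin{equation}\label{FG}
\dd x_1=x_2\,\dd t,\qquad \dd x_2=F\,\dd t+G\,\dd B_t
\end{equation}
and a compact set $K\subset\{s\ne0\}$ such that a solution stays in $K$ forever with positive probability. We also verify that, on $K$,
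\begin{equation}\label{feas}
s\T F\le-k_d\|s\|^2+\ell_f\|s\|,\qquad \|G\|\le\ell_g+Mk_d\|s\|.
\end{equation}
By Lemma 2, the closed loop of some plant satisfying Assumption 3 agrees with (\ref{FG}) on $K$. By pathwise uniqueness, (\ref{goal}) fails for this plant.

\emph{Case 1: ($n\ge3$ and $\Phi(\varphi)\ge0$)}

As before, we may take $n=3$. Let
\[
F=-\omega^2x_1-\frac{\gamma^2}{2\omega^2}x_2,\qquad G=\frac\gamma\omega\,x_1\times x_2.
\]
Write $P=(P_1,P_2,P_3)=(\|x_1\|^2,x_1\T x_2,\|x_2\|^2)$, and let $K=\{x:P=(1,0,\omega^2)\}$. On $K$, we have $\|s\|=\rho$, $\|G\|=\gamma$ and $s\T F=-\lambda\omega^2-\gamma^2/2$. So (\ref{feas}) follows from (\ref{freq}). Since $G$ is orthogonal to $x_1$ and $x_2$, It\^o's formula gives
\[
\dot P_1=2P_2,\qquad \dot P_2=P_3-\omega^2P_1-\frac{\gamma^2}{2\omega^2}P_2,\qquad
\dot P_3=-2\omega^2P_2+\frac{\gamma^2}{\omega^2}\big(P_1P_3-P_2^2-P_3\big).
\]
The point $(1,0,\omega^2)$ is an equilibrium of this ordinary differential equation. Hence $K$ is invariant, and (i) is proved.

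\emph{Case 2: ($n=2$ and $\Phi(\varphi)>0$)}

Identify $\R^2$ with $\mathbb C$. Choose $0<b<\gamma/\rho$ such that the right side of (\ref{freq}) remains positive when $\gamma$ is replaced by $b\rho$. Let $\vartheta=\arg(s/x_1)$. For small $\varepsilon>0$, define
\[
K=\big\{x:\ \|s\|=\rho,\ \ |\vartheta-\varphi|\le\varepsilon,\ \ \big|\|x_1\|-1\big|\le\rho\varepsilon/\lambda\big\}.
\]
Near $K$, put
\[
F=-\lambda x_2-\frac{b^2}{2}s+\mathrm i\big[\operatorname{Im}(s/x_1)-t(\vartheta-\varphi)\big]s,\qquad G=\mathrm i\,bs.
\]
The real inner product $s\T F=-\lambda s\T x_2-b^2\|s\|^2/2$ does not depend on $t$. At the points of $K$ with $\|x_1\|=1$ and $\vartheta=\varphi$, we have $x_2=\mathrm i\omega x_1$ and $s\T x_2=\omega^2$. Both inequalities in (\ref{feas}) are strict there, so they hold on $K$ if $\varepsilon$ is small.

Start (\ref{FG}) at such a point. Apply It\^o's formula to $\log s$ and $\log x_1$. As long as the solution is near $K$, we get $\|s\|=\rho$ and
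\[
\dd\vartheta=-t(\vartheta-\varphi)\,\dd t+b\,\dd B_t,\qquad
\frac{\dd}{\dd t}\|x_1\|=-\lambda(\|x_1\|-1)+\rho(\cos\vartheta-\cos\varphi).
\]
By the second equation, the solution stays in $K$ as long as $|\vartheta-\varphi|<\varepsilon$. By the first, $\vartheta-\varphi$ equals
\[
Z_t=b\int_0^t\exp\big((r^2-t^2)/2\big)\,\dd B_r.
\]
It remains to show that $\sup_{t\ge0}|Z_t|<\varepsilon$ with positive probability. The process $\int_0^t\exp(r^2/2)\dd B_r$ is a Brownian motion run with a deterministic clock asymptotic to $\exp(t^2)/(2t)$. The law of the iterated logarithm therefore gives $Z_t\to0$ almost surely. Hence, for large $T$, the event
\[
\sup_{t\ge T}\big|Z_t-\exp\big((T^2-t^2)/2\big)Z_T\big|<\varepsilon/2
\]
has positive probability. It depends only on the increments of $B$ after $T$, so it is independent of the event $\sup_{t\le T}|Z_t|<\varepsilon/2$. The latter also has positive probability, because a Brownian motion stays in any given neighborhood of zero on a finite interval with positive probability. On the intersection of the two events, $\sup_{t\ge0}|Z_t|<\varepsilon$.

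Finally, if $M>M_3^*$, identity (\ref{iden}) below gives $M^2\max\Phi\ge W-1>0$ for all positive gains. This proves (ii). \hfill$\square$

\section{Conclusion}
For second order stochastic systems described by growth bounds and having at least three inputs, we have found the exact amount of control-dependent noise that feedback can tolerate. A fixed PD control works up to this limit, and all the stabilizing PD parameters are known explicitly. For plants with bounded partial derivatives, in any dimension, both bounds of \cite{ZZ} have been improved, and they now differ by a factor smaller than $\sqrt{3/2}$. The exact threshold of that class remains open, as does that of scalar growth-bounded plants. It would also be of interest to treat integral action and higher relative degree.

\section*{Appendix: Auxiliary Results}

\begin{Lemma}
(i) The inequality $W<1$ is equivalent to (\ref{closed}). At $M=M_3^*$, we have $w(\varphi_*)=1$.

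(ii) The pair (\ref{kstar}) belongs to $\Omega_*$ for every $M<M_3^*$, and $\Omega_*=\emptyset$ for $M\ge M_3^*$.

(iii) $\Omega_0\subset\Omega_*$ for every $M\ge0$.
\end{Lemma}

\emph{Proof of (i):} The case $M=0$ is clear, so let $M>0$. For $0<\varphi\le\pi/2$,
\[
w(\varphi)-1=\sin\varphi\,\big(2\beta-D(\cos\varphi)\big),\qquad D(c)=(1-c^2)^{-1/2}-4\sqrt{\alpha c}.
\]
The function $D$ is strictly convex on $[0,1)$. Its derivative vanishes at $c=\cos\varphi$ exactly when
\begin{equation}\label{foc}
\cos\varphi/\sin^2\varphi=(4\alpha)^{1/3}.
\end{equation}
With $S=1/\sin^2\varphi$, this reads $S^2-S=(4\alpha)^{2/3}$, that is, $S=(1+\Delta)/2$. At this angle,
\[
\min D=\frac1{\sin\varphi}-\frac{2\cos^2\varphi}{\sin^3\varphi}=(3-2S)\sqrt S=(2-\Delta)\sqrt{\frac{1+\Delta}{2}}.
\]
Since $w(0)=0$, the numbers $W-1$ and $2\beta-\min D$ have the same sign. Both assertions follow.

\emph{Proof of (ii):} For $M>0$ and positive gains, put $\mu=\lambda M^2$ and
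\[
\Gamma(\varphi)=\frac{N_1M^3}{\mu}\cos\varphi+N_2M\sin\varphi+M^2k_d.
\]
Expanding the squares verifies the identity
\begin{equation}\label{iden}
M^2\Phi(\varphi)=w(\varphi)-1+\frac2\mu\big(\mu\sin\varphi-\sqrt{\alpha\cos\varphi}\big)^2+\big(\Gamma(\varphi)-1\big)^2.
\end{equation}
Hence $\Omega_*$ is empty if $W\ge1$.

Now let $M=M_3^*$ and use the gains (\ref{kstar}). By (\ref{star}) and (\ref{foc}), $\mu\sin\varphi_*=\sqrt{\alpha\cos\varphi_*}$. The gains are positive, because
\[
1-M^2k_d^*\le\frac\alpha\mu\cos\varphi_*+\beta\sin\varphi_*
=\sin\varphi_*\big(\sqrt{\alpha\cos\varphi_*}+\beta\big)<\frac{w(\varphi_*)}2=\frac12.
\]
Also $\Gamma(\varphi_*)=1$. Thus both squares in (\ref{iden}) vanish at $\varphi_*$, which is an interior maximizer of $w$. It follows that $\Phi(\varphi_*)=\Phi'(\varphi_*)=0$.

As a function of $p=\sin^2\varphi$, the expression (\ref{Phi}) is an affine function plus nonnegative multiples of $\sqrt p$, $\sqrt{1-p}$ and $\sqrt{p(1-p)}$. It is therefore concave in $p$, and so $\Phi\le0$ on $[0,\pi/2]$. For fixed positive gains, $\Phi$ is strictly increasing in $M$. Hence the same gains give $\max\Phi<0$ for every $M<M_3^*$.

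\emph{Proof of (iii):} Put $a_1=\cos\varphi/\lambda$ and $a_2=\sin\varphi$. Then $k_d^2=k_p^2a_1^2+k_d^2a_2^2$ and $k_d\le k_pa_1+k_da_2$. Consequently,
\[
k_d(L_1a_1+L_2a_2)\le\bar k(a_1^2+a_2^2),\qquad
(N_1a_1+N_2a_2+Mk_d)^2\le2T_1^2a_1^2+2T_2^2a_2^2.
\]
For a pair in $\Omega_0$, these bounds give
\[
\frac{k_d}2\Phi(\varphi)\le\big(\bar k+k_dT_1^2-k_p^2\big)a_1^2+\big(\bar k+k_dT_2^2+k_p-k_d^2\big)a_2^2<0.
\]
This proves the lemma. \hfill$\square$

\begin{Lemma}
Let $y^*=0$ and $k_p,k_d>0$, and let $K\subset\{s\ne0\}$ be compact. Suppose that $F(t,x)$ and $G(x)$ are smooth for $t\ge0$ and $x$ in a neighborhood of $K$, and satisfy (\ref{feas}) on $K$. Then some plant satisfying Assumption 3 has $f=F$ and $g=G$ whenever $x\in K$ and $u=-k_ds$.
\end{Lemma}

\emph{Proof:} Let $\chi(x)\in[0,1]$ be smooth, equal to $1$ on $K$, and compactly supported in the part of the given neighborhood where $s\ne0$. There, put
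\[
v=F+k_ds-\ell_f\frac{s}{\|s\|},\qquad
\Theta=\frac{(s\T v)^-I_n+sv\T-vs\T}{k_d\|s\|^2}.
\]
Since $sv\T-vs\T$ is skew-symmetric, $u\T\Theta u\ge0$ for all $u$. On $K$, (\ref{feas}) gives $s\T v\le0$, and therefore $-k_d\Theta s=v$. Define
\[
f=u+\chi\Big(\ell_f\frac{s}{\|s\|}+\Theta u\Big),\qquad
g=\frac{\chi\,(\ell_g+M\|u\|)}{\max\{\|G\|,\ \ell_g+Mk_d\|s\|\}}\,G,
\]
with $f=u$ and $g=0$ outside the support of $\chi$. The denominator is positive on that support, because $s\ne0$ implies $\ell_g>0$. These functions are locally Lipschitz and satisfy (\ref{growth}). For $x\in K$ and $u=-k_ds$, they reduce to $F$ and $G$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{xie2000} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol. 45, no. 12, 2000.
\bibitem{astrom} K. J. \AA str\"om and T. H\"agglund, \emph{PID Controllers: Theory, Design, and Tuning}, 2nd ed. Instrument Society of America, 1995.
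\bibitem{zhao2017} C. Zhao and L. Guo, ``PID controller design for second order nonlinear uncertain systems,'' \emph{Sci. China Inf. Sci.}, vol. 60, 2017.
\bibitem{zhao2022} C. Zhao and L. Guo, ``Towards a theoretical foundation of PID control for uncertain nonlinear systems,'' \emph{Automatica}, vol. 142, 2022.
\bibitem{zhao2026} C. Zhao, ``Exact PID and PI gain regions for uncertain non-affine MIMO systems,'' arXiv:2609.11130, 2026.
\bibitem{zzg2026} C. Zhao, J. Zhu, and L. Guo, ``Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system,'' arXiv:2610.32703, 2026.
\bibitem{zhang2023} J. Zhang, C. Zhao, and L. Guo, ``On PID control theory for nonaffine uncertain stochastic systems,'' \emph{J. Syst. Sci. Complex.}, vol. 36, 2023.
\bibitem{qu2025} B. Qu and C. Zhao, ``Theory and design of extended PID control for stochastic systems with structural uncertainties,'' arXiv:2512.02467, 2025.
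\bibitem{willems} J. L. Willems and J. C. Willems, ``Feedback stabilizability for stochastic systems with state and control dependent noise,'' \emph{Automatica}, vol. 12, pp. 277--283, 1976.
\bibitem{ZZ} C. Zhao and Y. Zhang, ``Understanding the capability of PD control for uncertain stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol. 69, no. 1, 2024. Statements are quoted from arXiv:2205.04914.
\bibitem{HP} D. Hinrichsen and A. J. Pritchard, ``Stability radii of systems with stochastic uncertainty and their optimization by output feedback,'' \emph{SIAM J. Control Optim.}, vol. 34, 1996.
\bibitem{mao} X. Mao, ``Stochastic stabilization and destabilization,'' \emph{Syst. Control Lett.}, vol. 23, pp. 279--290, 1994.
\bibitem{finsler} P. Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen,'' \emph{Comment. Math. Helv.}, vol. 9, pp. 188--192, 1937.
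\end{thebibliography}
\end{document}
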